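# Sharp Bounds on the Slowdown of a Hybrid Steepest-Descent Algorithm by Redundant Constraints

Claude

*Autonomous unpublished manuscript*

**Abstract.** At every iteration, the hybrid steepest-descent algorithm of Ceng, Liao, Pang, and Wen for triple hierarchical constrained optimization passes through finitely many equilibrium, inclusion, and minimization constraints. By hypothesis, these do not change the feasible set. We determine how much such redundant constraints can slow the algorithm down when their own step sizes are constant.

Suppose first that the outer step sizes $\rho_n,\alpha_n$ are proportional and decrease regularly, and that on a given instance the algorithm without the constraints converges to a feasible point at the rate $O(\alpha_n^p)$, $0<p\le1$. With no error bound assumed, we show that the algorithm with the constraints converges at the rate $O(\alpha_n^{p/(4-2p)})$. One convex minimization constraint in $\mathbf R^3$ attains this exponent. If the feasible set is given by proximal mappings, the sharp exponent is $p/2$. Both results extend to arbitrarily slow rates.

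Suppose instead that $\rho_n=(n+1)^{-a}$ and $\alpha_n=(n+1)^{-b}$ with $0<a<b<1$, and that a Hölder error bound of exponent $p$ holds. Then convergence of all bounded runs to the solution is guaranteed exactly when $b<2a/(2-p)$. Above this threshold a redundant constraint can change the limit.

## 1. Introduction

Throughout, $H$ is a real Hilbert space, $P_D$ is the projection onto a closed convex set $D$, and $\operatorname{prox}_\varphi=(I+\partial\varphi)^{-1}$ is the proximal mapping of a proper lower semicontinuous convex function $\varphi$. We write $\operatorname{VI}(D,A)$ for the set of $x\in D$ with $\langle Ax,y-x\rangle\ge0$ for all $y\in D$. A mapping $A$ is $\nu$-inverse strongly monotone ($\nu$-ism) if $\langle Ax-Ay,x-y\rangle\ge\nu\|Ax-Ay\|^2$ for all $x,y$.

Let $S_1,\dots,S_N:H\to H$ be nonexpansive with $F:=\bigcap_i\operatorname{Fix}(S_i)\neq\emptyset$. Let $A_1:H\to H$ be $\nu$-ism, and let $A_2:H\to H$ be $\beta$-strongly monotone and Lipschitz continuous. The triple hierarchical constrained optimization problem (THCOP) is to
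$$\text{find } x^*\in\operatorname{VI}(\operatorname{VI}(F,A_1),A_2). \tag{1}$$

In 1996, Bauschke [1] studied an anchored cyclic iteration for projecting onto $F$. Yamada [2] and Xu and Kim [3] developed it into the hybrid steepest-descent method for $\operatorname{VI}(F,A_2)$. In 2009, Iiduka [4] added a step for $A_1$ in order to treat (1). In 2014, Ceng et al. [5] proposed the scheme
$$z_n=(I-\rho_nA_1)Qx_n,\qquad y_n=S_{[n+1]}z_n,\qquad x_{n+1}=(I-\alpha_nA_2)y_n, \tag{2}$$
where $[n]\in\{1,\dots,N\}$ is $n$ modulo $N$. We have absorbed their constant $\mu$ into $A_2$.

The mapping $Q$ is one sweep through $K$ generalized mixed equilibrium problems (GMEPs), $M$ variational inclusions, and a convex minimization problem (CMP) $\min_Cf$:
$$Q=TV_{K+M}\cdots V_1,\qquad V_j=J_j(I-r_jB_j),\qquad P_C(I-\lambda\nabla f)=sI+(1-s)T. \tag{3}$$
Here $J_j$ is the firmly nonexpansive resolvent of the $j$th constraint, $B_j$ is $\nu_j$-ism, and $0<r_j<2\nu_j$. Also, $\nabla f$ is $1/L$-ism, $0<\lambda<2/L$, and $s=(2-\lambda L)/4$. The inner step sizes $r_j,\lambda$ may vary with $n$ in [5]. In this paper they are constant.

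The convergence theorem of [5, Theorem 18] assumes that every point of $F$ solves all the problems in the sweep. These constraints are therefore *redundant*: deleting them leaves (1) unchanged and replaces $Q$ by $I$. We call (2) with $Q=I$ the *bare scheme* and denote its iterates by $\bar x_n,\bar y_n,\bar z_n$. Since $Q$ never increases the distance to any feasible point, one might expect a quantitative form of [5, Theorem 18] to give at least the rate of the bare scheme.

**Problem I.** Suppose that the bare scheme converges at a given rate on a given instance. How slowly can (2) converge, and can it have a different limit?

We first take $\rho_n$ proportional to $\alpha_n$, with $\alpha_n$ decreasing regularly (Definition 4). If the bare scheme converges to a point of $F$ at the rate $O(\alpha_n^p)$, $0<p\le1$, the exact worst-case rates of (2) are as follows.

| Mappings $S_i$ | Worst-case rate of (2) |
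|---|---|
| nonexpansive, or firmly nonexpansive | $\alpha_n^{p/(4-2p)}$ |
| proximal | $\alpha_n^{p/2}$ |

The upper bounds (Theorem 9) hold instance by instance. They need no error bound and no regularity of the constraints. The lower bounds (Theorem 10) use one nontrivial constraint in $\mathbf R^3$, and for suitable step sizes the examples satisfy every hypothesis of [5, Theorem 18]. Both theorems cover general rates. For $\alpha_n$ of order $1/n$, they show that an iteration count $\Phi(\varepsilon)$, with $\varepsilon\Phi(\varepsilon)$ nonincreasing, becomes $\varepsilon^2\Phi(\varepsilon^2)^2$ in the worst case, up to constant factors in the accuracy.

With proportional step sizes the limit need not solve (1). For example, if $H=\mathbf R$, $S_1=A_2=I$, $A_1x=x-1$, and $\rho_n=\alpha_n$, the limit is $1/2$ while the solution is $1$. For this reason one also considers $\alpha_n=o(\rho_n)$. Under a Hölder error bound of exponent $p$, the known sufficient condition for schemes without redundant constraints is $\rho_n^{1+p}=o(\alpha_n)$; see Marino and Xu [6], and [7] for related results. Theorem 11 shows that, for power step sizes and bounded runs, the exact condition for (2) is $\rho_n^{2/(2-p)}=o(\alpha_n)$. This is strictly stronger when $p<1$.

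The closest earlier work concerns the regularity of products of averaged mappings [8–10]. It assumes regularity of the factors and of the family of their fixed point sets, and it gives upper bounds. Squared moduli and the number of factors already appear in the estimates of [10]. Our comparison assumes only a rate for one run of the bare scheme, and it comes with matching examples.

Several of our ideas have earlier sources. Deducing a variational inequality from a convergence rate is modeled on converse results in regularization theory [11]. The squaring caused by suppressing a rotation has a linear analogue for lifted Markov chains [12]. The first mapping in Lemma 7 is a variant of the proximal method of multipliers [13]. The fan of planes in Theorem 10(b) is the classical example of a slow ordering in Kaczmarz's method.

## 2. Preliminaries

The letter $c$ denotes positive constants which may change from line to line.

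**Definition 1.** A nonexpansive mapping $Q:H\to H$ is a *redundant sweep of weight* $m\ge0$ if
$$\|x-Qx\|^2\le m\big(\|x-w\|^2-\|Qx-w\|^2\big),\qquad\forall x\in H,\ w\in F. \tag{4}$$

Such a mapping fixes every point of $F$. The identity has weight $0$.

**Lemma 2** (cf. [14, Proposition 2.5]). *If every point of $F$ solves the constraints in (3), then (3) is a redundant sweep of weight*
$$m=\sum_{j=1}^{K+M}\frac{2\nu_j}{2\nu_j-r_j}+\frac{8}{\lambda L(2-\lambda L)}. \tag{5}$$
*A product of $m$ firmly nonexpansive mappings that fix every point of $F$ is a redundant sweep of weight $m$.*

*Proof.* Say that $V$ has index $k>0$ if
$$\|Vx-Vy\|^2+k^{-1}\|(I-V)x-(I-V)y\|^2\le\|x-y\|^2.$$
Equivalently, $I-V$ is $\frac{1+k}{2k}$-ism. By the Cauchy–Schwarz inequality, indices add under composition.

A firmly nonexpansive mapping has index $1$, and $I-r_jB_j$ has index $r_j/(2\nu_j-r_j)$. Likewise $P_C(I-\lambda\nabla f)$ has index $2/(2-\lambda L)$. Hence $I-T$ is $(4-\lambda L)(2+\lambda L)/16$-ism, which gives the last term of (5). Taking $y\in F$ yields (4). ∎

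When all inner step sizes are at the midpoints of their ranges, (5) equals $2K+2M+8$.

**Definition 3.** A *gauge* is a continuous function $g:[0,\infty)\to[0,\infty)$ such that $g(0)=0$ and $g(t)/t$ is positive and nondecreasing for $t>0$. We put $\hat g(t)=g(t)^2/t$ and $\hat g(0)=0$.

A gauge is an increasing bijection, $\hat g$ is again a gauge, and
$$g^{-1}(kt)\le k\,g^{-1}(t),\qquad k\ge1. \tag{6}$$
In particular, $g(t)=O(t)$ and $t=O(g^{-1}(t))$ on bounded intervals. The rate $\alpha_n^p$ is $g^{-1}(\alpha_n)$ for $g(t)=t^{1/p}$.

**Definition 4.** The outer step sizes are

(i) *of type I* if $\{\alpha_n\}\subset(0,1]$ is nonincreasing, $\alpha_n\to0$, $\rho_n=\theta\alpha_n$ for a constant $\theta>0$, and
$$\limsup_{n\to\infty}\Big(\frac1{\alpha_{n+1}}-\frac1{\alpha_n}\Big)<\beta; \tag{7}$$

(ii) *of type II* if $\rho_n=(n+1)^{-a}$ and $\alpha_n=(n+1)^{-b}$ with $0<a<b<1$.

Type I includes $\alpha_n=(n+1)^{-b}$ with $0<b<1$, and $\alpha_n=\sigma/(n+\sigma)$ with $\sigma>1/\beta$. For both types, (7) holds, $\sum\alpha_n=\infty$, and $\alpha_n=O(\rho_n)$.

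Fix $\ell<\tau<\beta$ with $\ell$ larger than the left side of (7). For large $n$, the mapping $I-\alpha_nA_2$ is $(1-\tau\alpha_n)$-Lipschitz continuous, $I-\rho_nA_1$ is nonexpansive, and
$$\alpha_{n+1}\ge(1-\ell\alpha_n)\alpha_n,\qquad\rho_{n+1}\ge(1-\ell\alpha_n)\rho_n. \tag{8}$$

The next lemma is a standard recursion estimate and follows by induction. Its use for residuals in Lemma 6 follows [15].

**Lemma 5.** *Let $0\le\ell'<\tau'$, $0\le t_n\le1/\tau'$, $u_n\ge0$, and $v_n>0$. Suppose that, for $n\ge k$,*
$$u_{n+1}\le(1-\tau't_n)u_n+t_nv_n,\qquad v_{n+1}\ge(1-\ell't_n)v_n.$$
*Then $u_n\le\max\{u_k/v_k,\,1/(\tau'-\ell')\}\,v_n$ for $n\ge k$.*

Suppose now that $0\in F$. For $\mathbf w=(w_0,\dots,w_{N-1})\in H^N$, with $w_N:=w_0$, define the residual and the dissipation by
$$R(\mathbf w)=\sum_{i=0}^{N-1}\|w_{i+1}-S_{i+1}w_i\|,\qquad D(\mathbf w)=\sum_{i=0}^{N-1}\big(\|w_i\|^2-\|S_{i+1}w_i\|^2\big). \tag{9}$$
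For a run of (2) and a multiple $n$ of $N$, put $\mathbf z_n=(z_n,\dots,z_{n+N-1})$ and
$$R_n=R(\mathbf z_n),\qquad D_n=D(\mathbf z_n)+\sum_{i=n}^{n+N-1}\big(\|x_i\|^2-\|Qx_i\|^2\big).$$
All these summands are nonnegative.

**Lemma 6.** *Let $0\in F$ and let $Q$ be a redundant sweep of weight $m$. For step sizes of type I, the run is bounded independently of $Q$. For type II, assume that it is bounded. Then, for all multiples $n\ge n_0$ of $N$,*
$$R_n\le c\big(\rho_n+\sqrt{mD_n}\big),\qquad\|x_{n+i}\|\le\|x_n\|+c\rho_n\quad(0\le i\le N), \tag{10}$$
$$\begin{aligned}\|x_{n+N}\|^2\le{}&(1-2N\beta\alpha_n)\|x_n\|^2-\tfrac12D_n+c(\alpha_nR_n+\rho_n^2)\\&-2\sum_{i=n}^{n+N-1}\big(\rho_n\langle A_1z_i,z_i\rangle+\alpha_n\langle A_20,z_i\rangle\big).\end{aligned} \tag{11}$$
*For type I, $c$ and $n_0$ do not depend on $Q$ or $m$.*

*Proof.* For type I and large $n$,
$$\|x_{n+1}\|\le(1-\tau\alpha_n)\|x_n\|+\alpha_n(\theta\|A_10\|+\|A_20\|).$$
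The finitely many earlier iterates are bounded independently of $Q$ because $\|Qx\|\le\|x\|$. This proves boundedness.

For either type, comparing steps $n$ and $n+N$ gives
$$\|x_{n+N+1}-x_{n+1}\|\le(1-\tau\alpha_n)\|x_{n+N}-x_n\|+c(\alpha_n-\alpha_{n+N}+\rho_n-\rho_{n+N}). \tag{12}$$
The last term is $O(\alpha_n\rho_n)$ by (8), so Lemma 5 gives $\|x_{n+N}-x_n\|\le c\rho_n$.

Next, $\|z_{i+1}-y_i\|\le c\rho_n+\|Qx_{i+1}-x_{i+1}\|$ for $n\le i<n+N-1$. The term closing the cycle satisfies
$$\|z_n-y_{n+N-1}\|\le c\rho_n+\|Qx_n-x_n\|+\|x_n-x_{n+N}\|.$$
With (4), these estimates prove the first part of (10). The second part holds because $Q$ and the $S_i$ do not increase norms.

For $n\le i<n+N$, Lipschitz continuity and (8) give
$$\begin{aligned}\|z_i\|^2-\|Qx_i\|^2&=-2\rho_n\langle A_1z_i,z_i\rangle+O(\rho_n^2),\\ \|x_{i+1}\|^2-\|y_i\|^2&=-2\alpha_n\langle A_2y_i,y_i\rangle+O(\rho_n^2).\end{aligned}$$
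The sum of all the left sides is $\|x_{n+N}\|^2-\|x_n\|^2+D_n$. Since $y\mapsto\langle A_2y,y\rangle$ is Lipschitz continuous on bounded sets,
$$\sum_i\langle A_2y_i,y_i\rangle=\sum_i\langle A_2z_i,z_i\rangle+O(R_n).$$
Finally, $\langle A_2z_i,z_i\rangle\ge\beta\|z_i\|^2+\langle A_20,z_i\rangle$ and $\|z_i\|^2\ge\|x_n\|^2-D_n-c\rho_n$. Thus (11) holds once $2N\beta\alpha_n\le1/2$. ∎

The last two lemmas provide the parts of our examples. The first gives a planar mapping whose residual is at least of order $g$, but whose motion along one axis can be as small as $\hat g$.

**Lemma 7.** *Let $g$ be a gauge and $h\in\{\hat g,g\}$. There is a firmly nonexpansive $W:\mathbf R^2\to[0,\infty)^2$, proximal if $h=g$, such that $W0=0$,*
$$\|w\|\le\|w-Ww\|+6g^{-1}(\|w-Ww\|),\qquad\forall w\in\mathbf R^2, \tag{13}$$
*and the first coordinate of $W(t,0)$ is at least $t-h(t)$ for every $t\ge0$.*

*Proof.* Let $h=\hat g$, and put $q(t)=\int_0^tg(u)u^{-1}\,du$. The function $q$ is convex and continuously differentiable on $[0,\infty)$, and $g(t/2)\le q(t)\le g(t)$. On the quadrant $[0,\infty)^2$ define
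$$E(\eta,\zeta)=\big(\zeta q'(\eta),\ q(\zeta)-q(\eta)\big).$$
This is the saddle operator of the convex-concave function $\zeta q(\eta)-\int_0^\zeta q$, so it is monotone. It is also continuous. Its sum $\tilde E$ with the normal cone of the quadrant is therefore maximal monotone [16, Theorem 3]. Let $W=(I+\tilde E)^{-1}$. Then $W0=0$.

Let $v=(v_1,v_2)\in\tilde E(\eta,\zeta)$ and $t=\max\{\eta,\zeta\}>0$. There are three cases.

- If $\zeta\le\eta/2$, then $v_2\le q(\zeta)-q(\eta)\le-q(t)/2$.
- If $\eta\le\zeta/2$, then $v_2=q(\zeta)-q(\eta)\ge q(t)/2$.
- Otherwise $v_1=\zeta q'(\eta)\ge g(\eta)/2\ge g(t/2)/2$.

In each case $\|v\|\ge g(t/2)/2$, so $t\le4g^{-1}(\|v\|)$ by (6). Applying this to $v=w-Ww\in\tilde E(Ww)$ gives (13).

Now let $(\eta,\zeta)=W(t,0)$ with $t\ge0$. Then $\eta\le t$ by nonexpansivity. The second coordinate of the resolvent inclusion gives $\zeta\le q(\eta)$. The first gives
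$$t-\eta\le\zeta q'(\eta)\le q(t)q'(t)\le\hat g(t).$$

For $h=g$, put $W(\eta,\zeta)=(j(\eta),0)$, where $j(\eta)\ge0$ solves $j+g(j)=\max\{\eta,0\}$. This is the proximal mapping of the function equal to $\int_0^\eta g$ on $[0,\infty)\times\{0\}$ and to $+\infty$ elsewhere. Both properties follow from the equation defining $j$. ∎

The second lemma turns a displacement normal to $F$ into a much larger displacement along $F$. For a gauge $G$ and $\gamma\in\{0,1/2\}$, define
$$\varphi(\xi,\eta)=\int_0^1\big(\eta-L_t(\xi)\big)_+\,dG(t),\qquad L_t(\xi)=\min\Big\{t,\ \frac{t+t^{1-\gamma}\xi}2\Big\}. \tag{14}$$
Each $L_t$ is concave. Hence $\varphi$ is a finite nonnegative convex function on $\mathbf R^2$. It vanishes on $[0,\infty)\times\{0\}$.

**Lemma 8.** *Let the step sizes be of type I or II. Let $\xi_n\in[0,1]$, $\eta_n\ge0$, $\eta_n\to0$, and $(\xi_n',\eta_n')=\operatorname{prox}_\varphi(\xi_n,\eta_n)$. Suppose that, for large $n$,*
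$$\xi_{n+1}=(1-\alpha_n)\min\{\xi_n',1\},\qquad\eta_{n+1}\ge\eta_n'-G(\eta_n')+\tfrac12\rho_n. \tag{15}$$
*Fix $0<\omega\le1/4$. Let $k=k(n)$ be the largest index with $\sum_{k\le j<n}\alpha_j\ge\omega$, and put $s_n=\frac12G^{-1}(\rho_n/16)$. Then, for large $n$,*
$$\xi_n\ge(1-2\omega)\min\Big\{s_n^\gamma,\ \frac{s_n^{1-\gamma}}{64}\sum_{k\le j<n}\rho_j\Big\}. \tag{16}$$

*Proof.* Write $\xi_j'=\xi_j+u_j$ and $\eta_j'=\eta_j-v_j$, so that $(-u_j,v_j)\in\partial\varphi(\xi_j',\eta_j')$. Since $\varphi$ is nonincreasing in $\xi$ and nondecreasing in $\eta$, we have $u_j,v_j\ge0$.

For $\xi\ge0$, the function $t\mapsto L_t(\xi)$ is strictly increasing and $t/2\le L_t(\xi)\le t$. Let $t_j$ be the supremum of the $t\in(0,1]$ with $L_t(\xi_j')<\eta_j'$, and let $t_j=0$ if there is none. Since $dG$ has no atoms, differentiation of (14) in $\eta$ gives $v_j=G(t_j)$. In particular $0\le\eta_j'\le\eta_j$, and $v_j\ge G(\eta_j')$ once $\eta_j\le1$.

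The right derivative of (14) in $\xi$ shows that, if $t_j>0$ and $\xi_j'<(t_j/2)^\gamma$, then
$$u_j\ge\int_{t_j/2}^{t_j}\frac{t^{1-\gamma}}2\,dG(t)\ge\frac14\Big(\frac{t_j}2\Big)^{1-\gamma}v_j. \tag{17}$$
Here we used $G(t_j/2)\le G(t_j)/2$.

In the rest of the proof, sums run over $k\le j<n$. As $n\to\infty$ we have $k\to\infty$. Hence eventually $\sum\alpha_j\le2\omega$, $s_n<1$, and $\eta_n\le\frac14\sum\rho_j$. By (15), $\eta_{j+1}\ge\eta_j-2v_j+\rho_j/2$, and therefore $\sum v_j\ge\frac18\sum\rho_j$.

Call $j$ *active* if $v_j\ge\rho_j/16$. The active indices contribute at least $\frac1{16}\sum\rho_j$ to $\sum v_j$, and each of them has $t_j/2\ge s_n$.

If $\xi_j'\ge s_n^\gamma$ for some $j$ in the window, then (15) gives $\xi_n\ge(1-2\omega)s_n^\gamma$. Otherwise (17) applies at every active index, and $\xi_{j+1}=(1-\alpha_j)(\xi_j+u_j)$ throughout the window. In that case
$$\xi_n\ge(1-2\omega)\sum u_j\ge(1-2\omega)\frac{s_n^{1-\gamma}}{64}\sum\rho_j.\qquad∎$$

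## 3. Main Results

This section contains the comparison theorem, the examples showing that it is sharp, and the threshold for step sizes of type II.

**Theorem 9.** *Let $g$ be a gauge. Assume that*

*(i) the step sizes are of type I;*

*(ii) some run of the bare scheme satisfies $\|\bar x_n-x^*\|=O(g^{-1}(\alpha_n))$ for a point $x^*\in F$.*

*Let $\{x_n\}$ be generated by (2) from any $x_0$, with a redundant sweep $Q$ of weight $m\ge1$. Then, with $c$ independent of $n$, $Q$, and $m$:*

*(a) $\|x_n-x^*\|^2\le c\,\hat g^{-1}(m\alpha_n)$ for all $n$;*

*(b) if every $S_i$ is a proximal mapping, then $\|x_n-x^*\|^2\le c\,g^{-1}(m\alpha_n)$ for all $n$.*

*Proof.* Translate so that $x^*=0$, and put $d=\theta A_10+A_20$. Let $h=\hat g$ in case (a) and $h=g$ in case (b). By Lemma 6, one ball contains all the $z_n$ for every $Q$. The main task is to find $\delta_0>0$ such that
$$-\sum_{i=0}^{N-1}\langle d,w_i\rangle\le c\Big(\delta+\frac{R(\mathbf w)^2+D(\mathbf w)}{h(\delta)}\Big),\qquad0<\delta\le\delta_0, \tag{18}$$
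for every tuple $\mathbf w$ of points in that ball. No constant below depends on $\delta$, $\mathbf w$, $Q$, or $m$.

*Step 1. We select a segment of the bare run.*

Let $k$ be the least multiple of $N$ with $\alpha_k\le g(\delta)$. Let $l$ be the least multiple of $N$ with $l-k\ge1/\alpha_k$. If $\delta_0$ is small, then $k$ is large. By (7) and (8), we then have $\alpha_k\ge g(\delta)/2$ and $\alpha_k/(1+2\beta)\le\alpha_n\le\alpha_k$ for $k\le n\le l$. Hence
$$l-k\le\frac4{g(\delta)},\qquad\frac1{1+2\beta}\le\sum_{k\le n<l}\alpha_n\le2. \tag{19}$$

For $n\ge k$, both $\alpha_n$ and $\|\bar x_n\|$ are $O(\delta)$. Thus $\bar y_n$ and $\bar z_n$ are $O(\delta)$, and (2) and (8) give
$$\bar z_{n+1}=\bar y_n-\alpha_nd+O(\alpha_n\delta). \tag{20}$$
Put $\bar\Delta_n=\|\bar z_n\|^2-\|\bar y_n\|^2\ge0$. By (20), $\bar\Delta_n=\|\bar z_n\|^2-\|\bar z_{n+1}\|^2+O(\alpha_n\delta)$. Therefore
$$\sum_{k\le n<l}\bar\Delta_n=O(\delta). \tag{21}$$

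Extend $w_n$ periodically. Write $w_n'=S_{[n+1]}w_n$, $\Delta_n=\|w_n\|^2-\|w_n'\|^2$, $R=R(\mathbf w)$, and $D=D(\mathbf w)$.

*Step 2. We establish (18) in case (a).*

Expanding $\|\bar y_n-w_n'\|^2\le\|\bar z_n-w_n\|^2$ gives
$$2\langle\bar z_n,w_n\rangle-2\langle\bar y_n,w_n'\rangle\le\bar\Delta_n+\Delta_n.$$
By (20),
$$\langle\bar y_n,w_n'\rangle=\langle\bar z_{n+1},w_{n+1}\rangle+\alpha_n\langle d,w_{n+1}\rangle+O\big(\alpha_n\delta+\delta\|w_{n+1}-w_n'\|\big).$$
Sum over $k\le n<l$. The terms $\langle\bar z_n,w_n\rangle$ telescope, and the two that remain are $O(\delta)$. Using (19) and (21), we obtain
$$-\sum_{k\le n<l}\alpha_n\langle d,w_{n+1}\rangle\le c\Big(\delta+\frac{\delta R+D}{g(\delta)}\Big). \tag{22}$$

Replace each $\alpha_n$ by its value at the start of its cycle. By monotonicity, this changes the left side by $O(\alpha_k)=O(\delta)$. The left side then equals $-\Lambda\sum_i\langle d,w_i\rangle$, where $\Lambda\ge1/(N(1+2\beta))$. Finally,
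$$\frac{\delta R}{g(\delta)}\le\delta+\frac{R^2}{\hat g(\delta)},\qquad\frac1{g(\delta)}\le\frac c{\hat g(\delta)}.$$
This proves (18) with $h=\hat g$.

*Step 3. We establish (18) in case (b).*

Let $S_{[n+1]}=\operatorname{prox}_\psi$. Then $0$ minimizes $\psi$, and
$$\bar v_n:=\bar z_n-\bar y_n\in\partial\psi(\bar y_n),\qquad v_n:=w_n-w_n'\in\partial\psi(w_n').$$
Consequently,
$$\langle\bar v_n,w_n'-\bar y_n\rangle\le\psi(w_n')-\psi(\bar y_n)\le\psi(w_n')-\psi(0)\le\langle v_n,w_n'\rangle.$$
Moreover, $\Delta_n=\|v_n\|^2+2\langle v_n,w_n'\rangle$ is a sum of two nonnegative terms, and likewise for $\bar\Delta_n$. It follows that
$$\langle\bar v_n,w_n'\rangle\le\tfrac12(\bar\Delta_n+\Delta_n),\qquad\|\bar v_n\|^2\le\bar\Delta_n,\qquad\|v_n\|^2\le D.$$

The points $w_i$ and $w_n'$ therefore lie within $c(R+\sqrt D)$ of one another. Hence, for each $i$,
$$\langle\bar v_n,w_i\rangle\le c(\bar\Delta_n+R^2+D).$$
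By (20), $\sum_{k\le n<l}\bar v_n=-d\sum_{k\le n<l}\alpha_n+O(\delta)$. Summing over $n$ and $i$, and using (19) and (21), gives (18) with $h=g$.

*Step 4. We apply (18) to the run with constraints.*

Take $\mathbf w=\mathbf z_n$. We have $\langle A_1z_i,z_i\rangle\ge\langle A_10,z_i\rangle$ and $R_n\le\delta+cR_n^2/h(\delta)$. By (10), we also have $R_n^2+D(\mathbf z_n)\le c(\alpha_n^2+mD_n)$. So (11) yields, for some $c_1\ge1$,
$$\|x_{n+N}\|^2\le(1-2N\beta\alpha_n)\|x_n\|^2-\tfrac12D_n+c_1\alpha_n\Big(\delta+\alpha_n+\frac{\alpha_n^2+mD_n}{h(\delta)}\Big).$$
Put $\delta_n=h^{-1}(2c_1m\alpha_n)$, and note that $\alpha_n\le c\delta_n$. Whenever $\delta_n\le\delta_0$, the choice $\delta=\delta_n$ cancels $D_n$ and leaves
$$\|x_{n+N}\|^2\le(1-2N\beta\alpha_n)\|x_n\|^2+c\alpha_n\delta_n. \tag{23}$$
By (6) and (8), $\delta_{n+N}\ge(1-N\beta\alpha_n)\delta_n\ge\delta_n/2$ for $n\ge n_0$. We may take $n_0$ to be a multiple of $N$.

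Let $n_1$ be the first multiple of $N$ with $n_1\ge n_0$ and $\delta_{n_1}\le\delta_0$. For $n\le n_1$ we have $\delta_n\ge\min\{h^{-1}(\alpha_{n_0}),\delta_0/2\}$, so boundedness gives $\|x_n\|^2\le c\delta_n$. Lemma 5, applied to (23), extends this bound to all later multiples of $N$. By (10) it extends to the remaining indices. Since $\delta_n\le2c_1h^{-1}(m\alpha_n)$ by (6), the theorem follows. ∎

All our examples share the following data. Points of $H=\mathbf R^3$ are written $(\xi,\eta,\zeta)$, and
$$N=1,\qquad F=[0,1]\times\{0\}\times\{0\},\qquad A_1\equiv(0,-1,0),\qquad A_2=I. \tag{24}$$
Then $\operatorname{VI}(F,A_1)=F$, and the solution of (1) is $x^*=0$.

**Theorem 10.** *Consider the data (24).*

*(a) Let $g$ be any gauge and $h\in\{\hat g,g\}$. There are a firmly nonexpansive $S_1$, proximal if $h=g$, and a redundant sweep of weight $1$, given by one convex minimization constraint, with the following property. For all step sizes of type I and all starting points,*
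$$\|\bar x_n-x^*\|=O\big(g^{-1}(\alpha_n)\big),\qquad\liminf_{n\to\infty}\frac{\|x_n-x^*\|^2}{h^{-1}(\alpha_n)}>0.$$

*(b) For $g(t)=t$, the factor $m$ in Theorem 9(a) is also sharp. Namely, there is a fixed nonexpansive $S_1$ whose bare runs of type I converge to $x^*$ at the rate $O(\alpha_n)$. For every integer $m\ge5$, there is a redundant sweep of weight $m$, given by $m$ convex minimization constraints, whose runs of type I from $x_0=0$ satisfy*
$$\liminf_{n\to\infty}\frac{\|x_n-x^*\|^2}{m\alpha_n}\ge c_\theta>0,$$
*where $c_\theta$ depends only on $\theta$.*

*Proof.* Steps 1 and 2 are stated for both values of $\gamma$ and both types of step sizes, since they are used again in Theorem 11.

*Step 1. We construct the mappings.*

By (6), multiplying $g$ by a positive constant changes $g^{-1}$ and $h^{-1}$ only by bounded factors. We may thus assume that $g(t)\le t/8$, and hence $h(t)\le t/8$, on $[0,1]$. Take $W$ from Lemma 7 and $\varphi$ from (14) with $G(t)=h(2t)$. Put
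$$S_1(\xi,\eta,\zeta)=\big(P_{[0,1]}\xi,\ W(\eta,\zeta)\big),\qquad Q(\xi,\eta,\zeta)=\big(\operatorname{prox}_\varphi(\xi,\eta),\ 0\big). \tag{25}$$
Both mappings are firmly nonexpansive, $\operatorname{Fix}(S_1)=F$ by (13), and $Q$ fixes every point of $F$.

To write $Q$ in the form (3), take $C=\mathbf R^3$ and one GMEP with zero bifunction, convex function $\varphi$, operator $B_1(\xi,\eta,\zeta)=(0,0,\zeta)$, and $r_1=1$. This GMEP is the minimization of $\varphi(\xi,\eta)+\zeta^2/2$. Give the inclusion and the CMP zero data, so that their steps are the identity.

*Step 2. We check the hypotheses of Lemma 8.*

Write $x_n=(\xi_n,\eta_n,\zeta_n)$ and $w_n=(\eta_n,\zeta_n)$. For $n\ge1$ we have $\xi_n\in[0,1]$ and $\eta_n\ge0$. As in the proof of Lemma 8, $0\le\eta_n'\le\eta_n$. The scheme reads
$$\xi_{n+1}=(1-\alpha_n)\min\{\xi_n',1\},\qquad w_{n+1}=(1-\alpha_n)W(\eta_n'+\rho_n,0).$$

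Fix $t>0$. Since $W$ is firmly nonexpansive and fixes only $0$, compactness gives
$$\chi:=\min_{\|w\|=t}(\|w\|-\|Ww\|)>0.$$
Nonexpansivity along rays then gives $\|Ww\|\le\max\{t,\|w\|-\chi\}$ for all $w$. Hence $\|w_{n+1}\|\le\max\{t,\|w_n\|-\chi\}+\rho_n$, and $\limsup\|w_n\|\le t$. Thus $w_n\to0$. The same argument applies to the last two coordinates of the bare run.

Lemma 7 now yields, for large $n$,
$$\eta_{n+1}\ge\eta_n'+\rho_n-h(2\eta_n')-h(2\rho_n)-o(\rho_n)\ge\eta_n'-G(\eta_n')+\tfrac12\rho_n.$$
So (15) holds.

*Step 3. We prove (a).*

Take $\gamma=1/2$. By (10) with $m=0$, we have $\|\bar z_n-S_1\bar z_n\|=O(\alpha_n)$. By (13), the last two coordinates of $\bar x_n$ are therefore $O(g^{-1}(\alpha_n))$. The first coordinate satisfies $|\bar\xi_{n+1}|\le(1-\alpha_n)|\bar\xi_n|$, so it is $O(\alpha_n)$ by Lemma 5.

For the run with the constraint, (16) with $\omega=1/4$ gives, for large $n$,
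$$\xi_n\ge\tfrac12\min\{1,\theta/256\}\sqrt{s_n}. \tag{26}$$
Here $s_n=\frac14h^{-1}(\theta\alpha_n/16)\ge c\,h^{-1}(\alpha_n)$ by (6). This proves (a).

*Step 4. We prove (b).*

Let $S_1(\xi,\eta,\zeta)=(P_{[0,1]}\xi,-\zeta,\eta)$. In the last two coordinates its residual has norm $\sqrt2\,\|(\eta,\zeta)\|$. The bare rate $O(\alpha_n)$ follows as in Step 3.

For $1\le j\le m$, let $\Pi_j$ be the plane spanned by $(1,0,0)$ and $(0,\sin\vartheta_j,\cos\vartheta_j)$, where $\vartheta_j=\frac{(j-1)\pi}{2(m-1)}$. Then
$$P_{\Pi_m}\cdots P_{\Pi_1}(\xi,\eta,\zeta)=(\xi,\kappa_m\zeta,0),\qquad\kappa_m=\cos^{m-1}\frac{\pi}{2(m-1)}\ge1-\frac2m\ge\frac35.$$
Let $Q'$ be the sweep in (25), now built from $G(t)=2t/m$ and $\gamma=1/2$. Note that $Q'=Q'P_{\Pi_m}$. Put $Q=Q'P_{\Pi_{m-1}}\cdots P_{\Pi_1}$. This sweep has weight $m$ by Lemma 2. It has the form (3), because $P_{\Pi_j}$ is a unit gradient step for $\frac12\operatorname{dist}(\cdot,\Pi_j)^2$.

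Put $\tilde\eta_n=\kappa_m\zeta_n\ge0$ and $(\xi_n',\tilde\eta_n')=\operatorname{prox}_\varphi(\xi_n,\tilde\eta_n)$. The scheme gives the first equation of (15) and
$$\tilde\eta_{n+1}=\kappa_m(1-\alpha_n)(\tilde\eta_n'+\rho_n).$$
Since $\kappa_m<1$, we have $\tilde\eta_n\to0$. Hence $\tilde\eta_{n+1}\ge\tilde\eta_n'-G(\tilde\eta_n')+\rho_n/2$ for large $n$. Lemma 8 gives (26) with $s_n=m\theta\alpha_n/64$, which proves (b). ∎

For $\alpha_n=(n+1)^{-b}$ with $0<b<1$, and $\theta\le1$, the examples in part (a) satisfy all hypotheses of [5, Theorem 18]. This includes the additional condition in its part (d), which here reads $\|x_n-y_n\|=o(\rho_n)$ because $T=I$. Indeed, the last term of (12) is $O(\alpha_n/n)$, so Lemma 5 gives $\|x_{n+1}-x_n\|=O(1/n)$. Also $\|x_{n+1}-y_n\|=\alpha_n\|y_n\|=o(\rho_n)$ by Theorem 9. Thus no quantitative form of that theorem can guarantee a better rate than Theorem 9 in terms of the bare rate.

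For step sizes of type II, redundant constraints can affect the limit as well as the rate.

**Theorem 11.** *Let $0<p\le1$. Assume that*

*(i) the step sizes are of type II;*

*(ii) $\operatorname{VI}(F,A_1)\ne\emptyset$, and $x^*$ is the solution of (1);*

*(iii) on each bounded set, $\operatorname{dist}(x,F)\le c\,\|x-S_N\cdots S_1x\|^p$ for some $c$.*

*Then:*

*(a) if $b<(1+p)a$, every bounded run of the bare scheme converges strongly to $x^*$;*

*(b) if $b<2a/(2-p)$, every bounded run of (2), with any redundant sweep, converges strongly to $x^*$.*

*Moreover:*

*(c) there are an instance with data (24) satisfying (ii) and (iii), and one redundant convex minimization constraint, with the following properties. For all step sizes of type II and all starting points, both runs are bounded and $\bar x_n\to x^*=0$. However, $\liminf\|x_n-x^*\|>0$ if $b=2a/(2-p)$, and $x_n\to(1,0,0)$ if $b>2a/(2-p)$.*

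Part (a) is the condition of [6] in the present setting and is included for comparison.

*Proof.* Translate so that $x^*=0$, and put $d_i=A_i0$.

*Step 1. We bound the top level in terms of the lower ones.*

Define $\Gamma(z)=\langle A_1z,z\rangle+(\|d_1\|+1)\operatorname{dist}(z,F)$. Then
$$\Gamma(z)\ge\nu\|A_1z-d_1\|^2+\langle d_1,P_Fz\rangle+\operatorname{dist}(z,F), \tag{27}$$
and all three terms on the right are nonnegative. We claim that, for every bounded set and every $\varepsilon>0$, there is $c_\varepsilon$ such that, on that set,
$$-\langle d_2,z\rangle\le\varepsilon+c_\varepsilon\Gamma(z). \tag{28}$$

Otherwise there is a sequence $z^k\rightharpoonup z$ with $\Gamma(z^k)\to0$ and $\langle d_2,z^k\rangle<-\varepsilon$. By (27), $z\in F$, $\langle d_1,z\rangle=0$, and $A_1z^k\to d_1$. Inverse strong monotonicity gives
$$\nu\|A_1z^k-A_1z\|^2\le\langle A_1z^k-A_1z,z^k-z\rangle\to0,$$
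so $A_1z=d_1$. Hence $\langle A_1z,w-z\rangle=\langle d_1,w\rangle\ge0$ for all $w\in F$. Thus $z\in\operatorname{VI}(F,A_1)$, and (1) gives $\langle d_2,z\rangle\ge0$. This is a contradiction.

*Step 2. We prove (a) and (b).*

Let $n$ be a multiple of $N$. By nonexpansivity, $\|z_n-S_N\cdots S_1z_n\|\le R_n$. Also $\operatorname{dist}(z_i,F)\le\operatorname{dist}(z_n,F)+R_n$ for $n\le i<n+N$. Since $R_n$ is bounded, (iii) gives $\operatorname{dist}(z_i,F)\le cR_n^p$.

Once $c_\varepsilon\alpha_n\le\rho_n$, inequality (28) yields
$$-\rho_n\langle A_1z_i,z_i\rangle-\alpha_n\langle d_2,z_i\rangle\le\varepsilon\alpha_n+c\rho_nR_n^p.$$
Insert this into (11) and use (10). The result is
$$\|x_{n+N}\|^2\le(1-2N\beta\alpha_n)\|x_n\|^2+2N\varepsilon\alpha_n+c\rho_n^{1+p}+c\rho_n(mD_n)^{p/2}-\tfrac12D_n.$$
By Young's inequality, the last two terms together are at most $c\,m^{p/(2-p)}\rho_n^{2/(2-p)}$.

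In case (a) we have $m=0$. In case (b) we use $2/(2-p)\le1+p$. In both cases the terms following $2N\varepsilon\alpha_n$ are at most $o(\alpha_n)$. Since $\sum\alpha_n=\infty$, we get $\limsup\|x_n\|^2\le\varepsilon/\beta$ along the multiples of $N$. Letting $\varepsilon\to0$ and using (10) gives $x_n\to0$.

*Step 3. We prove (c).*

Use (25) with $g(t)=t^{1/p}/8$, $h=\hat g$, and $\gamma=0$. Condition (iii) follows from (13). By Step 2 of the proof of Theorem 10, both runs are bounded and their last two coordinates tend to $0$. Since $|\bar\xi_{n+1}|\le(1-\alpha_n)|\bar\xi_n|$, we obtain $\bar x_n\to0$.

In Lemma 8, $s_n$ is now a constant multiple of $\rho_n^{p/(2-p)}$. From $(n-k)\alpha_n\le2\omega$ and $b<1$ we get $k/n\to1$. Since $\rho_j/\alpha_j$ increases, $\sum_{k\le j<n}\rho_j\ge\omega\rho_k/\alpha_k$. So (16) gives, for each $\omega\in(0,1/4]$ and large $n$,
$$\xi_n\ge(1-2\omega)\min\big\{1,\ c\,\omega\,n^{\,b-2a/(2-p)}\big\}.$$
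If $b=2a/(2-p)$, then $\liminf\xi_n>0$. If $b>2a/(2-p)$, then $\liminf\xi_n\ge1-2\omega$ for every $\omega$, and so $\xi_n\to1$. ∎

For example, take $p=a=1/2$ and $b=0.7$. Bounded bare runs converge to the solution on every instance satisfying (ii) and (iii). In the example, one redundant constraint sends the iterates to the opposite end of the feasible segment.

Every convergent run has a rate given by some gauge. Theorem 9 therefore shows that this cannot happen with proportional step sizes.

**Corollary 12.** *For step sizes of type I, if a bare run converges strongly to $x^*\in F$, then so does every run of (2) with a redundant sweep.*

*Proof.* Put $u(t)=t+\sup_n\|\bar x_n-x^*\|\min\{1,t/\alpha_n\}$. This is an increasing bijection of $[0,\infty)$, and $u(t)/t$ is nonincreasing. Apply Theorem 9 with $g=u^{-1}$. ∎

Choosing $g(t)=t^{1/p}$ in Theorems 9 and 10 gives the exponents announced in the Introduction.

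**Corollary 13.** *Let the step sizes be of type I, and let $\|\bar x_n-x^*\|=O(\alpha_n^p)$ with $x^*\in F$ and $0<p\le1$. For every redundant sweep of weight $m\ge1$,*
$$\|x_n-x^*\|\le c\,(m\alpha_n)^{p/(4-2p)}.$$
*If every $S_i$ is proximal, then $\|x_n-x^*\|\le c\,(m\alpha_n)^{p/2}$. For every $p$, each of the two powers of $\alpha_n$ is attained in $\mathbf R^3$ with $N=m=1$.*

Choosing $g=1/\Phi$ gives the same result in terms of iteration counts.

**Corollary 14.** *Let $\alpha_n=\sigma/(n+\sigma)$ with $\sigma>1/\beta$, and let $\rho_n=\theta\alpha_n$ with $\theta>0$. Let $\Phi:(0,\infty)\to(0,\infty)$ be continuous, with $\varepsilon\Phi(\varepsilon)$ nonincreasing. Suppose that $x^*\in F$ and $\|\bar x_n-x^*\|\le\varepsilon$ whenever $n\ge\Phi(\varepsilon)$. Then, for every redundant sweep of weight $m\ge1$,*
$$\|x_n-x^*\|\le c\,\varepsilon\qquad\text{whenever}\qquad n\ge m\,\varepsilon^2\Phi(\varepsilon^2)^2.$$
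*For every such $\Phi$, this bound is attained with $m=1$, up to constant factors in the accuracies.*

Thus a count of order $\varepsilon^{-k}$, $k\ge1$, can become one of order $\varepsilon^{-(4k-2)}$. Taking $\Phi(\varepsilon)=e^{1/\varepsilon}$ for $\varepsilon\le1$ shows that an error $O(1/\log n)$ can become one of exact order $1/\sqrt{\log n}$. In general, therefore, the number of iterations with one redundant constraint is not bounded by any polynomial in the number needed without it.
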